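# Can All Graph Domains Share One Latent Space? A Theory of Universal Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer bounds for graph foundation models (GFMs) compare two domains after a relabeling chosen for that pair, and they rely on eigengaps to keep spectral tokens stable. A foundation model, however, must encode each graph without seeing any other. We ask: *can all graph domains be aligned at once?* We prove that they can. From one shared random seed, every graphon receives its own relabeling, so that any two graphons with intrinsic operator discrepancy $\delta$ end up within expected cut norm $\tilde O(\delta^{1/4})$. No assumption on smoothness, rank, eigengap or size is needed. The construction also gives a lossless node tokenization whose distribution shifts almost linearly in $\delta$, and a canonical labeling of finite graphs that is Hölder stable uniformly in the number of nodes. Conversely, no deterministic alignment is continuous, and no random alignment has exponent above $1/3$.

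## 1 Introduction

Language models transfer across corpora partly because all text shares a vocabulary and a set of positions. Graphs have neither, and finding a transferable graph vocabulary is a central goal of work on GFMs (Mao et al., 2024).

Zhu et al. (2026) studied transfer from the side of the data. They bound the output shift of a Lipschitz backbone by two sampling errors plus an intrinsic discrepancy $\varepsilon_{\rm gra}$, the operator distance between two graphons after relabeling. The bound carries a positional-encoding (PE) constant of order $\sqrt k/\gamma$ for $k$ eigenvectors with eigengap $\gamma$. Their experiments use a distance between token distributions to diagnose shift, and merge graphs into a class graphon for augmentation.

Each of these steps needs an alignment. In the bound, the relabeling is chosen for the pair, and so are the eigenvector signs. Token distributions are comparable only if tokens mean the same thing in both domains. Averaging graphs requires a common node order. A deployed model must make these choices for one graph at a time, so a small $\varepsilon_{\rm gra}$ helps only if separate choices turn out to be compatible. To our knowledge, the only general result is that representatives of graphons can be chosen measurably (Orbanz & Szegedy, 2016), which gives no stability.

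We show that compatible choices exist. Each graphon first generates a synthetic *record* of noisy tokens in a random coordinate frame. Nearby graphons have nearly the same record distribution, so a shared seed makes their records agree on a long prefix. Each graphon then picks a frame that explains its own record, and a common prefix forces the two frames to be compatible.

**Our contributions.** (i) We align all graphons simultaneously with polynomial loss, using a tokenization that is lossless and stable without eigengaps (Theorem 4.6). (ii) We deduce an eigengap-free transfer decomposition, a merging guarantee for every graphon, and a stable canonical form for finite graphs (Corollary 4.7, Theorem 4.8). (iii) We prove that both the randomness and a polynomial loss are necessary (Theorems 5.1 and 5.2). The optimal exponent lies between $1/4$ and $1/3$, and we do not determine it.

## 2 Related Work

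**Graphon Transfer Theory.** Ruiz et al. (2020) and Maskey et al. (2023) bound the outputs of graph convolutional networks by operator distances on a common latent space. Zhu et al. (2026) add set backbones, spectral PEs and a pairwise relabeling. We construct one latent space that serves all pairs.

**Canonical Forms.** Sorting by degree canonicalizes graphons whose degree function can be made strictly monotone (Bickel & Chen, 2009; Chan & Airoldi, 2014), and it underlies G-Mixup (Han et al., 2022). Sogan & Rebafka (2026) study identifiability of latent positions through richer motif signatures. Work on canonical labeling of finite graphs mainly concerns running time (Babai, 2019; Anastos et al., 2024). Dym et al. (2024) rule out continuous canonicalization of point clouds by topological arguments, and recover continuity by averaging over weighted frames. Theorem 5.1 is a graphon counterpart of their obstruction. Our positive results keep a single representative, with constants independent of size.

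**Graph Positional Encodings.** Eigenvector ambiguity has been handled by invariant networks (Lim et al., 2023), soft spectral partitions (Huang et al., 2024), random probes (Kanatsoulis et al., 2025), and canonicalization for simple spectra (Hordan et al., 2026). Our tokens use soft partitions and random probes. The new step is to choose the probes so that graphs with no node correspondence obtain compatible coordinates.

**Borrowed Tools.** We use correlated sampling (Kleinberg & Tardos, 2002; Angel & Spinka, 2019). Its use for turning distributional stability into agreement under a shared seed is familiar from replicable learning (Bun et al., 2023). Lemma 4.3 uses the estimator of Yatracos (1985). Theorem 4.8 uses codegree partitions in the spirit of Lovász & Szegedy (2007), and the low sensitivity of random greedy algorithms (Censor-Hillel et al., 2016). Theorem 5.2 combines the Fourier method of Khot & Naor (2006) with parity twists in the style of Cai et al. (1992).

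## 3 Preliminaries

### 3.1 Notations

**Graphs and graphons.** A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$, with integral operator $T_W$. A finite graph is identified with its step graphon. For a square-integrable kernel $K$ on a probability space, let $\|K\|_{\rm op}$ be its operator norm on $L^2$, and let $\|K\|_\square=\sup_{S,T}|\int_{S\times T}K|$. Then $\|K\|_\square\le\|K\|_{\rm op}\le\|K\|_2$.

A *relabeling* of $W$ is $W^\pi(u,v)=W(\pi(u),\pi(v))$, where $\pi$ is measure preserving but not necessarily invertible. The intrinsic discrepancy is
$$\delta_{\rm op}(U,W)=\inf_{\pi,\pi'}\|U^{\pi}-W^{\pi'}\|_{\rm op}.$$
It is at most the $\varepsilon_{\rm gra}$ of Zhu et al. for every choice of their bijection. The cut distance $\delta_\square$ is defined in the same way, and $\delta_\square\le\delta_{\rm op}\le\sqrt{8\delta_\square}$ (Janson, 2013).

**Alignments.** An *alignment* assigns to every graphon $W$ a random relabeling $s(W)=W^{\pi_W}$. All of these are defined on one probability space, whose outcome is the *seed*. Thus $s(W)$ depends only on $W$ and the seed.

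We write $\mathrm{TV}$ for total variation distance. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides powers of a logarithm.

### 3.2 Positional Embedding in a Frame

Put $\eta_j=2^{-j}$ and $k_j=4^j$. Let $f(t)=\sqrt t\cos(\frac\pi2\log_2t)$ on $[\frac12,2]$, and $f=0$ elsewhere. A *band* is a pair $b=(i,\sigma)$ with $i\ge0$ and $\sigma=\pm1$. Its filter is $f_b(t)=\eta_if(\sigma t/\eta_i)$.

Each $f_b$ is $4$-Lipschitz and satisfies $|f_b(t)|\le\sqrt2\min(|t|,\eta_i)$. Since $\cos^2+\sin^2=1$,
$$\Big|t-\sum_{i\le j}\sum_{\sigma}\frac{\sigma}{\eta_i}f_{i,\sigma}(t)^2\Big|\le\eta_j\qquad(|t|\le1).\tag{1}$$

Let $(\lambda_\ell,\phi_\ell)$ be the eigenpairs of $T_W$ with $\lambda_\ell\neq0$, ordered by decreasing $|\lambda_\ell|$. By Bessel's inequality we may assume $\sum_\ell\lambda_\ell^2\phi_\ell(x)^2\le1$ for all $x$. In particular, $f_b(\lambda_\ell)=0$ for $\ell>4k_i$. Define
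$$a_b(x)=\big(f_b(\lambda_\ell)\phi_\ell(x)\big)_{\ell\le4k_i},$$
padded with zeros if necessary. Then $|a_b(x)|\le\sqrt2$.

**Definition 3.1 (Frames and tokens).** A *frame* $g$ consists of a matrix $g_{j,b}\in\mathbb R^{k_j\times4k_i}$ for each level $j\ge0$ and each band $b=(i,\sigma)$ with $i\le j$. A *Gaussian frame* has independent standard normal entries. The *token* of a node $x$ is $z=(z_{j,b})$, where
$$z_{j,b}=g_{j,b}\,a_b(x)+\xi_{j,b}$$
and the $\xi_{j,b}\sim N(0,I_{k_j})$ are independent. For uniform $x$, let $\mu_{W,g}$ be the law of $z$. Let $\mu^j_{W,g}$ be the law of its truncation $z_{\le j}$ to levels $0,\dots,j$, which has dimension $O((j+1)k_j)$.

**Definition 3.2 (Decoder).** The level-$j$ decoder is
$$K_j(z,z')=\sum_{i\le j}\sum_\sigma\frac{\sigma}{\eta_ik_j}\langle z_{j,i,\sigma},z'_{j,i,\sigma}\rangle .$$
It depends on neither $W$ nor $g$. Its error $e_j(W,g)$ is the operator norm of the kernel $K_j(z,z')-W(x,x')$ on the probability space of pairs $(x,z)$.

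## 4 Theoretical Results

We first show that tokens retain the graphon, then that frames can be chosen consistently. Together these give the alignment theorem. All proofs are in Appendix A.

### 4.1 Tokens Determine the Graphon

**Lemma 4.1 (Decoding).** For a Gaussian frame and any $L\ge1$, with probability at least $1-4(j+1)e^{-L}$,
$$e_j(W,g)\le C(j+L)\eta_j .$$

Independent frames do not suffice for transfer. Even a single graphon has different token distributions in two independent frames.

### 4.2 Frames Can Be Chosen Consistently

Given $W$ and $g$, the *record* is a sequence $Y=(Y_0,Y_1,\dots)$. For each $j\le m$, the stage $Y_m$ contains $t_{m,j}=k_m^4/k_j^2$ samples from $\mu^j_{W,g}$. All samples are independent given $g$.

Let $P_W$ be the law of $Y$ when $g$ is a Gaussian frame. Let $P_W^m$ be the law of $Y_{\le m}$.

**Lemma 4.2 (Records are stable).** For all graphons $U,W$,
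$$\mathrm{TV}(P_U^m,P_W^m)\le C\sqrt{m+1}\;k_m^2\,\delta_{\rm op}(U,W).$$

**Lemma 4.3 (Records determine token laws).** Fix graphons $U,W$, levels $j\le m$, and $L\ge m+1$. There is one estimator $\hat\mu$ such that, for each $V\in\{U,W\}$ with a Gaussian frame $g$ and its record $Y$,
$$\mathrm{TV}\big(\hat\mu(Y_m),\mu^j_{V,g}\big)\le C\sqrt L\,(k_j/k_m)^2$$
with probability at least $1-3e^{-L}$.

This lemma is the reason the loss is polynomial. Describing a graphon to accuracy $\eta$ can take $2^{\Omega(1/\eta^2)}$ blocks (Conlon & Fox, 2012). The record only has to determine a frame, which has $O(\eta^{-4})$ relevant parameters. The estimator is used only in the analysis, so it may depend on both graphons.

**Lemma 4.4 (Sequential correlated sampling).** Fix a product $\prod_{m\ge0}\mathbb R^{n_m}$. Consider the laws $P$ on it whose marginals $P^m$ on coordinates $0,\dots,m$ have positive densities. On one standard probability space there are variables $X^P\sim P$ such that, for all $P,Q,m$,
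$$\mathbb P\big(X^P_{\le m}\ne X^Q_{\le m}\big)\le4\sum_{i\le m}\mathrm{TV}(P^i,Q^i).$$

**Definition 4.5 (The shared alignment).** For each graphon $W$:

1. Use the seed and Lemma 4.4 to draw a record $Y^W\sim P_W$.
2. Use an independent part of the seed to draw $g^W$ from the conditional law of a Gaussian frame given the record $Y^W$. Write $\mu_W=\mu_{W,g^W}$ and $e_j(W)=e_j(W,g^W)$.
3. Regard $u\in[0,1]$ as the randomness for Lemma 4.4 on the token space, together with one more uniform variable. Use it to draw a token $z^W(u)\sim\mu_W$. Then draw $\pi_W(u)$ from the conditional law of the node $x$ given this token and $g^W$.

The pair $(g^W,Y^W)$ is distributed as a Gaussian frame with its record. For almost every seed, $(\pi_W(u),z^W(u))$ is distributed as $(x,z)$ in the frame $g^W$, so $\pi_W$ is measure preserving. All spaces are standard Borel, so the conditional draws can be made jointly measurable in the seed and $u$.

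### 4.3 All Graphons Can Be Aligned at Once

**Theorem 4.6 (Universal alignment).** Let $U,W$ be any graphons, and let $\delta\in(0,1]$ satisfy $\delta_{\rm op}(U,W)\le\delta$. The construction of Definition 4.5 has the following properties.

**(a) Lossless tokens.** For every $j$, we have $\mathbb E\,e_j(W)\le C(j+1)2^{-j}$ and
$$\delta_{\rm op}(U,W)\le e_j(U)+e_j(W)+\sqrt{2\,\mathrm{TV}(\mu^j_U,\mu^j_W)}.$$

**(b) Stable tokens.** For every $j$,
$$\mathbb E\,\mathrm{TV}(\mu_U^j,\mu_W^j)\le C\,k_j^2\,\delta\log^2(e/\delta).$$

**(c) Simultaneous alignment.**
$$\mathbb E\,\|s(U)-s(W)\|_\square^4+\mathbb E\,\|s(U)-s(W)\|_{\rm op}^6\le C\,\delta\log^8(e/\delta).$$

Letting $\delta\to0$ shows that equivalent graphons almost surely receive the same representative and the same token law. In terms of cut distance alone, (c) gives
$$\delta_\square(U,W)\le\mathbb E\|s(U)-s(W)\|_\square\le\tilde O\big(\delta_\square(U,W)^{1/8}\big).$$

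Parts (a) and (b) make token discrepancy a two-sided diagnostic of domain shift. In (b), the role of $\sqrt k/\gamma$ is played by $k^2$ up to logarithms, whatever the spectrum.

### 4.4 Transferability Without Eigengaps

**Corollary 4.7 (Error decomposition).** Let $G_1,G_2$ be graphs, chosen independently of the seed, whose step graphons are within operator norm $\varepsilon_1,\varepsilon_2$ of $W_1,W_2$ after node permutations. Let $\varepsilon_{\rm gra}=\|W_1^\pi-W_2\|_{\rm op}$ for some relabeling, and suppose $\varepsilon=\varepsilon_1+\varepsilon_{\rm gra}+\varepsilon_2\in(0,1]$.

- **(Set)** Let $F(G)=\rho(\int\phi\,d\mu_G^j)$, where $\rho$ is $L_\theta$-Lipschitz and $\phi$ is any measurable encoder with $\|\phi\|\le1$. Then
$$\mathbb E\sup_F\|F(G_1)-F(G_2)\|\le L_\theta\,k_j^2\,\tilde O(\varepsilon).$$
- **(General)** Let $F$ be $L_\theta$-Lipschitz in cut norm on labeled graphons, with no invariance assumed. Then
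$$\mathbb E\sup_F\|F(s(G_1))-F(s(G_2))\|\le L_\theta\,\tilde O(\varepsilon^{1/4}).$$
For $F$ Lipschitz in operator norm, the exponent is $1/6$.
- **(Merging)** If graphs $H_1,\dots,H_N$ of any sizes satisfy $\delta_{\rm op}(H_i,W)\le\varepsilon$, then
$$\mathbb E\Big\|\frac1N\sum_is(H_i)-s(W)\Big\|_\square\le\tilde O(\varepsilon^{1/4}).$$

The suprema are inside the expectations, so the backbone may be trained after the seed is drawn. The second bound covers a Lipschitz message-passing network whose input is one learned table of absolute positions on $[0,1]$, shared by all domains.

Samples from any graphon converge to it in $\delta_\square$ (Lovász, 2012, Lemma 10.16), and hence in $\delta_{\rm op}$. The third bound therefore makes aligning and averaging consistent for every graphon.

### 4.5 Finite Graphs Have a Stable Canonical Form

An alignment sends each node to a subset of $[0,1]$. For graphs of equal size it can be rounded to an ordering of the nodes.

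**Theorem 4.8 (Stable canonical labeling).** For every $n$ there is a random map $G\mapsto\hat G$ on graphs with node set $[n]$ such that $\hat G$ is isomorphic to $G$ and, for all $G,H$,
$$\mathbb E\,\|\hat G-\hat H\|_\square\le C\,\delta_{\rm op}(G,H)^{1/110}.$$
The constant does not depend on $n$.

In particular, almost surely $\hat G=\hat H$ if and only if $G$ and $H$ are isomorphic. We have not optimized this exponent.

## 5 Limits of Alignment

### 5.1 The Seed Is Necessary

**Theorem 5.1.** There is $c>0$ with the following property. For every deterministic alignment $s$ and every $\delta>0$, there are three-block graphons $U,W$ with
$$\delta_{\rm op}(U,W)\le\delta\qquad\text{and}\qquad\|s(U)-s(W)\|_\square\ge c.$$

Thus the guarantees of Theorem 4.6 cannot hold for all pairs under a single value of the seed.

### 5.2 A Polynomial Loss Is Necessary

A *tokenization of resolution $\eta$* consists of a standard Borel token space, a fixed decoder $K$, and, for each $W$, a seed-dependent joint law of a uniform node $x$ and a token $z\sim\mu_W$. We require $\mathbb E\|K(z,z')-W(x,x')\|_\square\le\eta$.

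**Theorem 5.2.** Let $\eta>0$ be sufficiently small.

**(a)** For every alignment there are graphons $U,W$ with
$$\delta_{\rm op}(U,W)\le C\eta^3\sqrt{\log(1/\eta)},\qquad\delta_\square(U,W)\le C\eta^4\log(1/\eta),$$
and $\mathbb E\|s(U)-s(W)\|_\square\ge c\eta$.

**(b)** For every tokenization of resolution $\eta$ there are $U,W$ satisfying the same two bounds, with $\mathbb E\,\mathrm{TV}(\mu_U,\mu_W)\ge c$.

Some trade-off between expressivity and stability therefore holds for every tokenization. At resolution $\eta$, the largest shift that can be tolerated lies between $\eta^4$ and $\eta^3$, up to logarithms.

## 6 Conclusion

All dense graph domains can be placed in one latent space and described in one token vocabulary, with each domain encoded separately. The intrinsic discrepancy then controls transfer without any eigengap. The cost is a shared seed and a polynomial loss, and both are unavoidable.

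**Limitations.** The exponents $1/4$ and $1/3$ do not match. The construction samples from a posterior over frames, and we give neither an efficient implementation nor experiments. The bounds are additive, so they are uninformative for sparse graphs under this normalization.

## Appendix A: Main Proofs

We repeatedly use the bound $\mathrm{TV}(N(v,I),N(v',I))\le|v-v'|/2$ and the convexity of $\mathrm{TV}$. Pulling back a kernel along a measure-preserving map preserves its cut and operator norms.

### A.1 Proof of Lemma 4.1

Fix a band $b=(i,\sigma)$ with $i\le j$, and write $k=k_j$ and $g=g_{j,b}$. Define linear maps into $L^2$ by
$$Av=\langle v,a_b(x)\rangle,\qquad\Xi v=\langle v,\xi_{j,b}\rangle.$$
Then $AA^*$ is the pullback of $f_b(T_W)^2$, we have $\|A\|\le\sqrt2\eta_i$, and $\Xi$ is an isometry. The kernel $\langle z_{j,b},z'_{j,b}\rangle$ has operator $(Ag^\top+\Xi)(Ag^\top+\Xi)^*$.

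The square roots of the eigenvalues of $g^\top g$, for a $k\times r$ Gaussian matrix $g$, lie within $\sqrt r+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Put $\rho=2\eta_j/\eta_i+\eta_j\sqrt{2L}$. With probability at least $1-2e^{-L}$,
$$\|g\|\le\sqrt k(1+\rho),\qquad\|g^\top g/k-I\|\le2\rho+\rho^2 .$$

Expanding the product and using $\eta_j\le\eta_i$,
$$\Big\|\frac{(Ag^\top+\Xi)(Ag^\top+\Xi)^*}{\eta_ik}-\frac{AA^*}{\eta_i}\Big\|\le2\eta_i(2\rho+\rho^2)+2\sqrt2\,\eta_j(1+\rho)+\frac{\eta_j^2}{\eta_i}\le C\eta_j(1+L\eta_i).$$
Sum over the $2(j+1)$ bands and apply (1). ∎

### A.2 Proof of Lemma 4.2

Relabeling a graphon and its eigenfunctions does not change the law of its record. So it suffices to prove the bound with $\delta=\|U-W\|_{\rm op}$ in place of $\delta_{\rm op}(U,W)$.

**Step 1: the filters are close.** Take complete orthonormal eigenbases $(\lambda_p,\phi_p)$ of $T_U$ and $(\lambda'_q,\psi_q)$ of $T_W$. In these two bases, $f_b(T_U)-f_b(T_W)$ has entries
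$$\big(f_b(\lambda_p)-f_b(\lambda'_q)\big)\langle\phi_p,\psi_q\rangle .$$
Each is at most $4$ times the corresponding entry of $T_U-T_W$ in absolute value. The nonzero entries are covered by $4k_i$ rows and $4k_i$ columns. Every row and column of $T_U-T_W$ has norm at most $\delta$. Hence
$$\|f_b(T_U)-f_b(T_W)\|_{\rm HS}^2\le128\,k_i\delta^2 .$$

**Step 2: couple the frames.** For each row of each $g_{j,b}$, take an independent isonormal Gaussian process $\gamma$ on $L^2[0,1]$. Use the entries $\gamma(\phi_\ell)$ for $U$ and $\gamma(\psi_\ell)$ for $W$, with independent Gaussians in padded positions. Both frames are then Gaussian.

The corresponding coordinate of $g_{j,b}a_b(x)$ is $\gamma$ applied to row $x$ of the filtered kernel. For a common uniform $x$, the two versions of $g_{j,b}a_b(x)$ therefore have mean squared distance
$$k_j\|f_b(T_U)-f_b(T_W)\|_{\rm HS}^2\le128\,k_jk_i\delta^2.$$
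Summing over bands and levels, the noiseless tokens through level $j$ have mean squared distance at most $Ck_j^2\delta^2$.

**Step 3: compare the records.** Use the same nodes for both records. Given the frames and nodes, the records through stage $m$ are Gaussian with identity covariance. Their means have expected squared distance at most
$$C\delta^2\sum_{m'\le m}\sum_{j\le m'}t_{m',j}k_j^2\le C(m+1)k_m^4\delta^2 .$$
Convexity of $\mathrm{TV}$ and Jensen's inequality finish the proof. ∎

### A.3 Proof of Lemma 4.3

The law $\mu^j_{V,g}$ depends on $N\le Ck_j^2$ entries of $g$. Since $|a_b|\le\sqrt2$, it is $1$-Lipschitz in these entries, from Euclidean distance to $\mathrm{TV}$. With probability at least $1-e^{-L}$, the entries lie in the ball of radius $\sqrt N+\sqrt{2L}$.

Take an $\alpha$-net of this ball with $\alpha=k_m^{-2}$. Let $\mathcal N$ be the set of token laws given by the net, for both $U$ and $W$. The volume bound for nets gives $\log|\mathcal N|\le Ck_j^2L$.

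Let $\mathcal A$ consist of the sets $\{p>q\}$, where $p,q$ are densities of members of $\mathcal N$. Write $\|\nu\|_{\mathcal A}=\max_{S\in\mathcal A}|\nu(S)|$. On differences of members of $\mathcal N$, this equals $\mathrm{TV}$. Let $\bar\mu$ be the empirical measure of the $t_{m,j}$ level-$j$ samples in $Y_m$. Define $\hat\mu$ to minimize $\|\hat\mu-\bar\mu\|_{\mathcal A}$ over $\mathcal N$.

Suppose the entries lie in the ball. Let $\mu=\mu^j_{V,g}$, and take $\mu^*\in\mathcal N$ within $\alpha$ of $\mu$. Then
$$\mathrm{TV}(\hat\mu,\mu)\le\alpha+\|\hat\mu-\mu^*\|_{\mathcal A}\le\alpha+2\|\mu^*-\bar\mu\|_{\mathcal A}\le3\alpha+2\|\mu-\bar\mu\|_{\mathcal A}.$$
Given $g$, Hoeffding's inequality and a union bound show that, with probability at least $1-2e^{-L}$,
$$\|\mu-\bar\mu\|_{\mathcal A}\le\sqrt{\frac{2\log|\mathcal N|+L}{2t_{m,j}}}\le C\sqrt L\,\frac{k_j^2}{k_m^2}.\qquad∎$$

### A.4 Proof of Lemma 4.4

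We use the following one-step coupling (Angel & Spinka, 2019, §2.1). Fix a $\sigma$-finite reference measure. Take a Poisson process of triples $(y,h,t)$ whose intensity is this measure times Lebesgue measure on $(0,\infty)^2$. For a density $p$, output the $y$ of the point with least $t$ among those with $h\le p(y)$. The output has density $p$, and the outputs for $p$ and $q$ differ with probability at most $2\,\mathrm{TV}(p,q)$.

Apply this to one coordinate at a time, using independent Poisson processes and the conditional density given the earlier coordinates. Then $X^P\sim P$. The probability that the first disagreement occurs at coordinate $i$ is at most
$$2\int\mathrm{TV}\big(P(\cdot\mid y),Q(\cdot\mid y)\big)\,dP^{i-1}(y).$$
The integral is the distance between $P^i$ and the law obtained by following $P^{i-1}$ with the conditional law of $Q$. By the triangle inequality, it is at most
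$$\mathrm{TV}(P^i,Q^i)+\mathrm{TV}(P^{i-1},Q^{i-1})\le2\,\mathrm{TV}(P^i,Q^i).$$
Sum over $i\le m$. ∎

### A.5 Proof of Theorem 4.6

**Step 1: part (a).** The frame $g^W$ is Gaussian, so integrating the tail in Lemma 4.1 bounds $\mathbb Ee_j(W)$.

Next consider any coupling of the node–token pairs of $U$ and $W$. Let $B$ be the event that the tokens differ through level $j$, and let $D$ be the difference of the two graphons on the coupled space. On $B^c\times B^c$ the decoders agree, so the restriction of $D$ there has operator norm at most $e_j(U)+e_j(W)$. The remainder is bounded by $1$ and supported on a set of measure at most $2\,\mathbb P(B)$. Hence
$$\|D\|_{\rm op}\le e_j(U)+e_j(W)+\sqrt{2\,\mathbb P(B)}.\tag{2}$$
A maximal coupling of the truncated tokens proves (a).

**Step 2: the last common stage.** Let $J\ge0$ be least with $k_J^{-2}\le\delta$. Put $L=4\log(e/\delta)$, so that $L\ge J+1$.

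Let $\mathcal E$ be the event that the bounds of Lemmas 4.1 and 4.3 hold for both $(g^U,Y^U)$ and $(g^W,Y^W)$, for all $j\le m\le J$. Each pair has the required joint law. A union bound therefore gives
$$\mathbb P(\mathcal E^c)\le C(J+1)^2e^{-L}\le C\delta.$$

Let $M$ be the largest $m\le J$ with $Y^U_{\le m}=Y^W_{\le m}$, and set $M=-1$ if there is none. By Lemmas 4.2 and 4.4,
$$\mathbb P(M=m)\le C\sqrt L\,k_{m+1}^2\,\delta\qquad(-1\le m<J).$$
Call the seed *good* if $\mathcal E$ holds and $M\ge0$. Put $R=k_M^{-2}=\eta_M^4$ for good seeds, and $R=1$ otherwise. Summing over the values of $M$ gives
$$\mathbb ER\le CL^{3/2}\delta.\tag{3}$$

**Step 3: part (b).** For a good seed we have $Y^U_M=Y^W_M$. For each $j\le M$, the estimator of Lemma 4.3 thus returns the same law for $U$ and for $W$. By the triangle inequality,
$$\mathrm{TV}(\mu_U^j,\mu_W^j)\le C\sqrt L\,k_j^2R.\tag{4}$$
If $j>M$ or the seed is not good, then $k_j^2R\ge1$ and (4) is trivial. Now (3) gives (b).

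**Step 4: cut norm.** Fix a good seed. Let
$$B_j=\{u\in[0,1]:z^U_{\le j}(u)\ne z^W_{\le j}(u)\}.$$
These sets increase with $j$. Lemma 4.4 and (4) give
$$|B_j|\le C\sqrt L\,k_j^2\eta_M^4.\tag{5}$$

Put $D=s(U)-s(W)$, $D_{-1}=0$, and
$$D_j(u,v)=K_j\big(z^U(u),z^U(v)\big)-K_j\big(z^W(u),z^W(v)\big).$$
For $0\le j\le M$ we have $\|D-D_j\|_{\rm op}\le CL\eta_j$. Together with $\|D\|_{\rm op}\le1$, this gives $\|D_j-D_{j-1}\|_{\rm op}\le CL\eta_j$. Moreover, $D_j-D_{j-1}$ vanishes on $B_j^c\times B_j^c$.

If a kernel $K$ vanishes on $B^c\times B^c$, then
$$\int_{S\times T}K=\int_{(S\cap B)\times T}K+\int_{(S\setminus B)\times(T\cap B)}K,$$
so $\|K\|_\square\le2\sqrt{|B|}\,\|K\|_{\rm op}$. Telescoping and using (5),
$$\|D\|_\square\le CL\eta_M+CL^{5/4}\eta_M^2\sum_{j\le M}\eta_jk_j\le CL^{5/4}\eta_M .$$

**Step 5: operator norm.** Apply (2) and (5) with $j=\lfloor2M/3\rfloor$:
$$\|D\|_{\rm op}\le CL\eta_j+CL^{1/4}k_j\eta_M^2\le CL\,\eta_M^{2/3}.$$
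Thus $\|D\|_\square^4+\|D\|_{\rm op}^6\le CL^6R$ for good seeds. For other seeds this is trivial. Now (3) gives (c). ∎

### A.6 Proof of Corollary 4.7

The triangle inequality gives $\delta_{\rm op}(G_1,G_2)\le\varepsilon$. For every set backbone, the output gap is at most $2L_\theta\mathrm{TV}(\mu^j_{G_1},\mu^j_{G_2})$, so Theorem 4.6(b) applies. The other two claims follow from Theorem 4.6(c), Jensen's inequality and convexity of the norm. ∎

### A.7 Proof of Theorem 4.8

Fix the seed of the alignment. Put $A=s(G)$, $B=s(H)$ and $\Delta=\|A-B\|_\square$. Until the last step, expectations are over additional shared randomness.

**Step 1: give each node a word.** Let $A^{(2)}$ be the kernel of $T_A^2$. Draw independent uniform pairs $(u_a,\theta_a)\in[0,1]^2$, and set
$$b_a(u)=\mathbf 1\{A^{(2)}(u,u_a)>\theta_a\}.$$
The word $w^G(u)=(b_1(u),\dots,b_D(u))$ depends only on the node of $G$ at position $u$. Define $w^H$ in the same way, and let $p_D$ be the measure of $\{w^G\ne w^H\}$.

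We have $\|T_{A-B}h\|_1\le2\Delta$ whenever $0\le h\le1$. It follows that $\|A^{(2)}-B^{(2)}\|_1\le4\Delta$, and so
$$\mathbb Ep_D\le4D\Delta.$$

**Step 2: words form a regular partition.** Let $\Pi$ be conditional expectation given the word, and write $T=T_A$. Put $S=\mathbb E[b_1\otimes b_1]$ and $\hat S=D^{-1}\sum_ab_a\otimes b_a$. Jensen's inequality in $\theta_1$ gives $S\succeq T^4$. Independence gives $\mathbb E\|S-\hat S\|^2_{\rm HS}\le1/D$.

A unit vector $h\in\ker\Pi$ is orthogonal to every $b_a$, so
$$\|Th\|^4\le\langle h,T^4h\rangle\le\langle h,(S-\hat S)h\rangle .$$
Let $r^G$ be the cut norm of $A$ minus its block average over words. Then $r^G\le\|T-\Pi T\Pi\|\le2\|T(I-\Pi)\|$, and hence
$$\mathbb Er^G\le2D^{-1/8}.$$

**Step 3: assign words to labels.** Call the elements of $[n]$ *slots*. Put $D_0=0$ and $D_\ell=(5\ell)^\ell$. Let $n_w$ be the number of nodes of $G$ whose word begins with $w$. Before round $\ell$, each word $w$ of length $D_{\ell-1}$ is held by exactly $n_w$ slots.

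In round $\ell$, match these slots to the *items* $(w',i)$, where $w'$ extends $w$ to length $D_\ell$ and $1\le i\le n_{w'}$. Match greedily, in increasing order of independent exponential weights on slot–item pairs. The weights are shared by all graphs. Each slot takes the word of its item.

The partition of the nodes stops refining after finitely many rounds. At that point, assign the nodes bijectively to slots holding their words. This defines $\hat G$. A node and its slot have the same word in every round.

**Step 4: the assignment is stable.** Let $q_\ell$ be the fraction of slots whose words differ between $G$ and $H$ after round $\ell$. For each $w$, let $d_w$ count the slots and items present in exactly one of the two matching problems. Then
$$\sum_wd_w\le2n(q_{\ell-1}+p_{D_\ell}).$$

Run the two greedy matchings together. Let $X$ be the set of slots and items that are free in exactly one run. A pair taken by only one run removes an endpoint from $X$ and adds at most one. Hence $|X|\le d_w$ throughout.

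Suppose the run for $G$ has $h$ free slots. By memorylessness, its next pair is uniform among its $h^2$ free pairs, given the state of both runs just before. That pair meets $X$ with probability at most $d_w/h$, and otherwise both runs take it. For any $a\in(0,1)$, the expected number of pairs taken only for $G$ is therefore at most
$$\sum_{h\le n_w}\min(1,d_w/h)\le\frac{d_w^an_w^{1-a}}{1-a}.$$
Hölder's and Jensen's inequalities now give
$$\mathbb Eq_\ell\le\frac{(2\,\mathbb Eq_{\ell-1}+8D_\ell\Delta)^a}{1-a}.$$

Fix $\ell\ge1$, $D=D_\ell$ and $a=1-1/(2\ell)$. Put $y_i=\mathbb Eq_i+4D\Delta$. If $y_0\le1$, then $y_i\le5\ell\,y_{i-1}^a$ for $1\le i\le\ell$. Since $a^\ell\ge\frac12$, we obtain
$$\mathbb Eq_\ell\le D\sqrt{4D\Delta}.$$
This is trivial if $y_0>1$.

**Step 5: compare the labeled graphs.** Let $\alpha,\beta$ be the tables of edge densities between words of length $D$ in $G$ and $H$, set to zero on unused words. Let $\hat w^G$ be the word map of the slots, viewed as a step function on $[0,1]$. It has the same distribution as $w^G$. Using superscripts for pullbacks,
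$$\|\hat G-\hat H\|_\square\le r^G+r^H+2q_\ell+\|(\alpha-\beta)^{\hat w^G}\|_\square,$$
$$\|(\alpha-\beta)^{\hat w^G}\|_\square=\|(\alpha-\beta)^{w^G}\|_\square\le r^G+r^H+\Delta+2p_D .$$
Thus $\mathbb E\|\hat G-\hat H\|_\square\le C(D^{-1/8}+D^{3/2}\Delta^{1/2})$.

For small $\Delta>0$, take the largest $D_\ell\le\Delta^{-4/13}$. Since $D_{\ell+1}/D_\ell=O(\ell)=O(\log(1/\Delta))$, the bound is at most $C\Delta^{1/27}$. This also holds when $\Delta$ is bounded below, and when $\Delta=0$ by letting $\ell\to\infty$. Finally, average over the seed and use $\mathbb E\Delta\le\tilde O(\delta_{\rm op}(G,H)^{1/4})$. ∎

### A.8 Proof of Theorem 5.1

For $p=(a,b)$ in the closed disk of radius $\frac14$, let $W_p$ have three equal blocks with matrix
$$\begin{pmatrix}\frac12+a&0&\frac12+b\\0&\frac12-a&\frac12-b\\\frac12+b&\frac12-b&1\end{pmatrix}.$$
Swapping the first two blocks turns $W_p$ into $W_{-p}$. A relabeling of $W_p$ is given by an ordered partition $(A_1,A_2,A_3)$ into sets of measure $\frac13$. Associate to it the unit vector $h=\sqrt{3/2}\,(\mathbf 1_{A_1}-\mathbf 1_{A_2})$.

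Suppose two partitions give the same relabeling of $W_p$. The value $1$ identifies the third block, and the value $0$ separates the other two. Hence $h'=\pm h$, and the minus sign is possible only when $p=0$.

For relabelings of $W_p$ and $W_{p'}$, both the cut norm of their difference and $\|h\mp h'\|$ are continuous in $p$, $p'$ and the overlaps $|A_i\cap A'_j|$. By compactness there is $c>0$ with the following property. If $|p-p'|\le c$ and the cut norm is less than $c$, then $\|h-\sigma h'\|\le\frac12$ for a unique sign $\sigma$. Moreover, $\sigma=+1$ when $p$ is on the boundary circle.

Suppose the theorem fails for this $c$ and some $s,\delta$. Triangulate the upper half-disk with mesh below $\min(c,\delta)$. Choose the vertices on the diameter to be symmetric and to include $0$. At each vertex $p$, let $h_p$ come from $s(W_p)$, with one exception. At a vertex $-p$ on the negative half of the diameter, use $s(W_p)$ with its blocks swapped, so that $h_{-p}=-h_p$.

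Every edge now carries a sign. Around each triangle the signs multiply to $+1$, since otherwise $2=\|h+h\|\le\frac32$. So they multiply to $+1$ around the boundary.

However, the edges of the semicircle all have sign $+1$. The edges of the diameter come in mirror pairs with equal signs, except that the two edges at $0$ have opposite signs. The boundary product is therefore $-1$, a contradiction. ∎

### A.9 Proof of Theorem 5.2

**Step 1: the family.** Let $d$ be a large multiple of $10$. Put $m=d^3$ and $w=\lfloor d/(100\log_2d)\rfloor$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^d$ of dimension $d/10$ and minimum distance at least $d/4$.

Choose linear functionals $\chi_1,\dots,\chi_m$ on $\mathcal C$ one at a time, avoiding:

- the restrictions of $\langle\alpha,\cdot\rangle$ with Hamming weight $|\alpha|\le d/200$;
- the sums of at most $w$ earlier choices.

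This excludes at most $2^{0.046d}+(m+1)^w<2^{d/10}$ functionals at each step, so the choice is possible.

For $\zeta\in(\mathbb F_2^d)^m$, define a $\{0,1\}$-valued step graphon $W_\zeta$ with two sides of mass $\frac12$. The left side is uniform on pairs $(r,y)$ with $r\in[m]$ and $y\in\zeta_r+\ker\chi_r$. The right side is uniform on $[d]\times\mathbb F_2$. Join $(r,y)$ to $(i,b)$ when $y_i=b$. The value is $0$ within the left side and $1$ within the right side.

Let $\Lambda$ be the subspace generated by $\prod_r\ker\chi_r$ and the vectors $(v,\dots,v)$ with $v\in\mathcal C$. Adding an element of $\Lambda$ to $\zeta$ gives an isomorphic graphon. For the diagonal vectors, the isomorphism is $y\mapsto y+v$ and $(i,b)\mapsto(i,b+v_i)$.

**Step 2: a Poincaré inequality.** Let $\alpha\in\Lambda^\perp\setminus(\mathcal C^m)^\perp$. Each $\alpha_r$ restricts to $0$ or $\chi_r$ on $\mathcal C$. These restrictions sum to zero and do not all vanish, so more than $w$ of them are nonzero. Hence $|\alpha|\ge wd/200$.

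Put $p=200/(wd)=\Theta(d^{-2}\log d)$. Independently, take $\zeta$ uniform, $\tau$ uniform on $\mathcal C^m$, and $\nu$ with independent Bernoulli$(p)$ entries. Let $F$ be any $\Lambda$-invariant function with values in a Hilbert space. Its Fourier transform is supported on $\Lambda^\perp$, and $1-(1-2p)^{|\alpha|}\ge\frac12$ when $|\alpha|\ge1/p$. Parseval's identity gives
$$\mathbb E\|F(\zeta+\tau)-F(\zeta)\|^2=2\sum_{\alpha\notin(\mathcal C^m)^\perp}\|\hat F(\alpha)\|^2\le2\,\mathbb E\|F(\zeta+\nu)-F(\zeta)\|^2.\tag{6}$$

**Step 3: noisy pairs are close.** With probability $1-o(1)$, every $\nu_r$ has weight at most $3$, since $m(dp)^4\to0$. By Chernoff's bound, with probability $1-o(1)$ every coordinate $i$ is flipped in at most $2pm$ of the $\nu_r$. Call $\nu$ *typical* if both hold.

Match $(r,y)$ to $(r,y+\nu_r)$ and fix the right side. Between the sides, the two graphons then differ in absolute value by $\nu_{r,i}$. For typical $\nu$, its row averages are at most $3/d$ and its column averages are at most $2p$. Schur's test and the $L^1$ bound give
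$$\delta_{\rm op}(W_\zeta,W_{\zeta+\nu})\le\sqrt{6p/d},\qquad\delta_\square(W_\zeta,W_{\zeta+\nu})\le2p.\tag{7}$$

**Step 4: twisted pairs are far.** We show that, with probability $1-o(1)$, all relabelings of $W_\zeta$ and $W_{\zeta+\tau}$ are at $L^1$ distance at least $10^{-5}$.

The cosets $\zeta_r+\mathcal C$ are pairwise at Hamming distance at least $d/4$, except with probability at most $m^22^{0.1d-0.18d}$. Fix such a $\zeta$. The $2m$ sets
$$Q_{r,e}=\zeta_r+\chi_r^{-1}(e),\qquad e\in\mathbb F_2,$$
have disjoint open $d/8$-neighborhoods $N_{r,e}$. A left vector $y'$ of $W_{\zeta+\tau}$ lies in $Q_{r,e_r}$ with probability $1/m$ for each $r$. Here the bits $e_r=\chi_r(\tau_r)$ are independent and uniform.

Consider a map $\rho:\mathbb F_2^d\to\mathbb F_2^d$ each of whose output coordinates is an input coordinate or its negation. There are $(2d)^d$ such maps. Let $\mu_\rho$ be the law of $\rho(y)$ for a left vector $y$ of $W_\zeta$. Under any coupling of $y$ and $y'$,
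$$\mathbb P\big(|y'-\rho(y)|<d/8\big)\le\sum_r\min\big(1/m,\mu_\rho(N_{r,e_r})\big).$$
As a function of $\tau$, the right side is a sum of independent terms in $[0,1/m]$ with total mean at most $\frac12$. It exceeds $\frac34$ with probability at most $e^{-m/8}$. By a union bound, with probability $1-o(1)$,
$$\mathbb E|y'-\rho(y)|\ge d/32\quad\text{for every }\rho\text{ and every coupling.}$$

Take a coupling of the two node sets that preserves sides. It gives $L^1$ distance $\frac12\mathbb P(y_i+b\ne y'_{i'}+b')$, where the left pair and the right pair are independent. For each $i'$, replace $(i,b+b')$ by the fixed value that minimizes this probability. This defines a map $\rho$ as above, so the distance is at least $1/64$.

Now take any coupling, with $L^1$ distance $\kappa$. Suppose it matches mass $\beta$ of the first left side to the second right side. The values within the sides give $\beta^2\le\kappa$. Recoupling a set of mass $2\beta$ makes it preserve sides, and changes the distance by at most $4\beta$. Thus $\kappa+4\sqrt\kappa\ge1/64$, so $\kappa\ge10^{-5}$.

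**Step 5: from $L^1$ to cut norm.** Grothendieck's inequality gives
$$\Big|\iint E(u,v)\langle a(u),a'(v)\rangle\,du\,dv\Big|\le8\|E\|_\square\sup|a|\,\sup|a'|$$
for any bounded kernel $E$ and vector fields $a,a'$. Any relabeling of any $W_\zeta$ is a sum of three such inner-product kernels, with products of norms $\sqrt d$, $\sqrt d$ and $1$. To see this, represent a right node by a basis vector and a left node by the indicator of its $d$ neighbors.

Let $A,B$ be relabelings of two members of the family, let $S\subset[0,1]$, and put $E=(A-B)\mathbf 1_{S\times S}$. Since $A,B$ are $\{0,1\}$-valued,
$$\|E\|_1=\langle E,A-B\rangle\le48\sqrt d\,\|E\|_\square.\tag{8}$$

**Step 6: conclusion.** Fix one representative $\bar\zeta$ of each coset of $\Lambda$. Let $F(\zeta)\in L^2([0,1]^2)$ be any relabeling of $W_{\bar\zeta}$, depending only on the coset. For $\{0,1\}$-valued kernels, squared $L^2$ distance equals $L^1$ distance. So (6), Step 3 and Step 4 give
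$$\mathbb E_{\zeta,\nu}\big[\mathbf 1_{\nu\text{ typical}}\,\|F(\zeta+\nu)-F(\zeta)\|_1\big]\ge c_0\tag{9}$$
for an absolute $c_0>0$ and all large $d$. Choose $d=\Theta(\eta^{-2})$ with $96\sqrt d\,\eta\le c_0/2$. By (7), every typical pair satisfies the two distance bounds in the theorem.

For (a), take $F(\zeta)=s(W_{\bar\zeta})$. Average (9) over the seed and apply (8) with $S=[0,1]$. Some typical pair has expected cut norm at least $c_0/(48\sqrt d)\ge c\eta$.

For (b), fix the seed. Apply the one-step coupling of A.4 to the finitely many laws $\mu_{W_{\bar\zeta}}$, with their sum as reference measure. Then draw each node given its token. Realized on $[0,1]$, this defines relabelings $F(\zeta)$.

For two representatives $U,W$, the tokens agree on a set $S$ of measure at least $1-2\,\mathrm{TV}(\mu_U,\mu_W)$. On $S\times S$ the decoders agree. Writing $e_U,e_W$ for the decoding errors in cut norm, (8) bounds the $L^1$ distance of the two relabelings by
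$$48\sqrt d\,(e_U+e_W)+4\,\mathrm{TV}(\mu_U,\mu_W).$$
Substitute this into (9) and average over the seed. Some typical pair has $\mathbb E\,\mathrm{TV}(\mu_U,\mu_W)\ge c_0/8$. ∎
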